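\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\LA}{\mathcal{L}_{\mathcal{A}}}
\newcommand{\loss}{\mathrm{loss}}

\title{A Root Law for Augmented Normalizing Flows:\\
How Much Gaussian Noise Smooths the Sampling Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented normalizing flows pad $d$-dimensional data with $k$ Gaussian coordinates, in the hope that the larger space admits a smoother transformation. We quantify the gain. Define roughness as the largest derivative of order at most $s$ of the sampling map on a fixed box of latent space. We prove that every flow of roughness $B$, with outputs of bounded size on the box, has an augmentation of roughness $O(B^{d/(d+k)})$ on a slightly smaller box. Its likelihood bound is at most any fixed $\e$ below the original log-likelihood, at every point. Conversely, for every data distribution, an augmented flow with roughness $B$ and small loss yields a possibly non-invertible decoder with $d$ latent variables and roughness $\widetilde O(B^{(d+k)/d})$ that approximates the data after Gaussian smoothing. For mixtures of $n$ narrow Gaussians in the unit cube, at a fixed small loss, the worst-case roughness is $n^{(s-1)/(d+k)}$ up to logarithmic factors. Constants depend on the dimensions. The layers we add are not affine, and we do not bound the inverse map.
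\end{abstract}

\section{Introduction}

A normalizing flow must be a bijection, so it has as many latent variables as the data has coordinates. \citet{huang2020} and \citet{chen2020} relax this constraint by modelling the data jointly with independent noise. Three reasons have been given for doing so:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the noise can carry information between distant features,
\item a larger space removes topological obstructions \citep{dupont2019}, and
\item a larger space may contain a \emph{smoother} transformation between the prior and the data.
\end{enumerate}
The third is the motivating picture of \citet{huang2020}, who illustrate it on a mixture of Gaussians. Their universality theorem does not address it. That theorem pads with a constant, concerns weak convergence, and gives no bound on derivatives. Later work constructs well-conditioned flows with Gaussian padding for strongly log-concave data \citep{lee2021}. A survey by \citet{koethe2023} still regards the conditions under which augmentation helps as unclear.

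The main difficulty is that the noise is not free. The training objective requires the model to \emph{output} $k$ Gaussian coordinates that are independent of the data. Whatever use it makes of the extra latent variables, it has to return them, and the map that returns them has to be smooth as well. An unaugmented flow of roughness $B$ can always be extended by the identity, which again has roughness $B$. We ask how much better one can do.

Our answer is that augmentation takes a root. A bounded map on a box in $\R^N$ whose $s$-th derivatives have size $B$ looks smooth on cells of side $B^{-1/s}$, and there are about $B^{N/s}$ such cells. We show that the cells can be repacked into a space of higher or lower dimension while their number stays essentially the same. In higher dimension the same number of cells have longer sides, so the derivatives are smaller.

\paragraph{Our contributions:}
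all bounds below concern the sampling map on a fixed box of latent space.
Theorem~\ref{thm:fold} shows that $k$ noise coordinates reduce the roughness of any flow with bounded outputs from $B$ to $O(B^{d/(d+k)})$, at a cost of $\e$ nats at every data point. When $k=d$ this is a square root, and the constant is polynomial in $d$ and $1/\e$.
Theorem~\ref{thm:slice} is a converse that holds for each distribution separately. It removes the noise from an accurate augmented flow and raises the roughness to the power $(d+k)/d$, up to a logarithm. The result is a Gaussian decoder with $d$ latent variables, which need not be invertible.
Theorem~\ref{thm:mix} combines the two to find the worst-case roughness of flows for Gaussian mixtures, at fixed loss and for every $k\ge0$. It shows that the exponent $d/(d+k)$ is optimal for $s\ge2$.

\section{Background}

We write $\gamma_n$ for the standard Gaussian on $\R^n$ and for its density, and $\Phi$ for the Gaussian distribution function, applied coordinatewise. The density of $\mathcal N(0,\sigma^2I_d)$ is $\varphi_\sigma$, and $F_\#\mu$ is the pushforward of $\mu$ by $F$. Throughout, $s\ge1$ is an integer and $N=d+k$.

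\paragraph{1. Flows and their roughness}
A \emph{flow} on $\R^n$ is a $C^s$ diffeomorphism $F$ of $\R^n$, directed from the latent space to the data space. We denote the density of $F_\#\gamma_n$ by $p_F$. The \emph{roughness} of a $C^s$ map on the box of radius $R$ is
\[
\rho_R(F)=\max\Big\{1,\ \max_{1\le|\alpha|\le s}\ \sup_{z\in[-R,R]^n}|\partial^\alpha F(z)|_\infty\Big\}.
\]
For $s=1$ this measures the Lipschitz constant, and for $s=2$ it also measures curvature. We restrict to a box because even one affine coupling layer with a non-constant scale has unbounded derivatives on $\R^n$.

\paragraph{2. Augmented maximum likelihood}
An \emph{augmented flow} with $k$ noise coordinates is a flow $F=(G,E)$ on $\R^d\times\R^k$. Here $G$ outputs the data $x$ and $E$ outputs the noise $e$. It is trained on the lower bound
\[
\LA(F;x)=\E_{e\sim\gamma_k}\log\frac{p_F(x,e)}{\gamma_k(e)}\ \le\ \log p_F(x)
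\]
of \citet{huang2020}. For a data density $q$, maximizing the mean of $\LA$ amounts to minimizing
\[
\loss(q,F)=\KL(q\otimes\gamma_k\,\|\,p_F)
=\KL\big(q\,\|\,G_\#\gamma_N\big)+\E_{x\sim q}\KL\big(\gamma_k\,\|\,p_F(\cdot\mid x)\big).
\]
The last term is the \emph{augmentation gap}. For $k=0$ we recover maximum likelihood.

\section{Adding Noise by Folding}

Our first result makes no assumption on the data.

\begin{theorem}\label{thm:fold}
Let $A,R\ge1$ and $\e\in(0,1)$. Let $F_0$ be a flow on $\R^d$ with $|F_0|_\infty\le A$ on $[-R-1,R+1]^d$, and let $B=\rho_{R+1}(F_0)$. For every $k\ge1$ there is an augmented flow $F$ with $k$ noise coordinates such that
\[
\LA(F;x)\ge\log p_{F_0}(x)-\e\quad\text{for all }x\in\R^d,
\qquad
\rho_R(F)\le\Big(\frac{2Ad\,e^{R^2}}{\e}\Big)^{C}\,B^{\frac d{d+k}}.
\]
The exponent $C$ depends only on $d,k,s$. When $k=d$ it depends only on $s$.
\end{theorem}

In particular $\loss(q,F)\le\loss(q,F_0)+\e$ for every $q$. The box of radius $R=\sqrt{2\log(2N/\e)}$ carries prior mass at least $1-\e$. With this radius and $k=d$, the bound reads $\mathrm{poly}(A,d,1/\e)\sqrt B$.

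To see the mechanism, take $d=k=1$ and a uniform prior on the square. Fill almost all of the square with a winding ribbon of length $b$ and width $1/b$. The relative positions along and across the ribbon are again independent and uniform. The first varies at speed $1/b$ and the second at speed $b$. We feed the first to $F_0$ and return the second as noise. If $F_0$ oscillates at frequency $B^{1/s}$, the two outputs oscillate at frequencies $B^{1/s}/b$ and $b$. Balancing them gives roughness $b^s=\sqrt B$.

Between the turns of the ribbon both coordinates change much faster. There we contract the output almost to a point. This removes the large derivatives, and it also makes the true noise very unlikely to land in that region. The likelihood therefore pays only for the prior mass that was wasted.

The ribbon is produced by one autoencoding transform with monotone couplings in place of affine ones: the noise is transformed given the data coordinate, and then the data coordinate is transformed given the result. Lemma~\ref{lem:fold} gives the formulas.

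\section{Removing Noise by Slicing}

A different construction might conceivably do better on particular data. The next theorem limits every construction, on every distribution.

\begin{theorem}\label{thm:slice}
Let $k\ge0$, $A,R\ge1$ and $\e\in(0,1)$, and let $q$ be a probability measure with $q([-A,A]^d)\ge1-\e$. Let $F:\R^N\to\R^d\times\R^k$ be a $C^s$ map, not necessarily invertible. Put
\[
B=\rho_{R+1}(F),\qquad
\delta=\TV(F_\#\gamma_N,\ q\otimes\gamma_k)+\gamma_N\big(\R^N\setminus[-R,R]^N\big).
\]
For every $\sigma\in(0,1)$ there is a $C^s$ map $g:\R^d\to\R^d$ with $|g|_\infty\le C$ such that
\[
\TV\big((g_\#\gamma_d)*\varphi_\sigma,\ q*\varphi_\sigma\big)\le\delta+6\e,
\qquad
\rho_\infty(g)\le C\,B^{\frac{d+k}d}\log^{s/d}(2B/\sigma).
\]
Here $\rho_\infty$ is the roughness on all of $\R^d$, and $C$ depends only on $d,k,s,A,R,\e$.
\end{theorem}

For an augmented flow, Pinsker's inequality bounds the first term of $\delta$ by $\sqrt{\loss(q,F)/2}$. The density $(g_\#\gamma_d)*\varphi_\sigma$ is the generative model of a VAE with $d$ latent variables and decoder noise $\sigma$. The noise level enters the bound only through a logarithm.

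Theorems~\ref{thm:fold} and~\ref{thm:slice} thus place augmented flows between latent variable models and flows. Ignoring constants, logarithms and the stated changes in accuracy, the least roughness needed for a given distribution satisfies
\[
B_{\text{decoder}}^{\,d}\ \lesssim\ B_{\text{augmented}}^{\,d+k}\ \lesssim\ B_{\text{flow}}^{\,d}.
\]

The proof of Theorem~\ref{thm:slice} rests on a geometric meaning of the augmentation gap. When the gap is small, $E$ maps the posterior of the latent vector given $x$ approximately to $\gamma_k$. Since $E$ has slope about $B^{1/s}$, the posterior is spread out like a $k$-dimensional measure at all scales below $B^{-1/s}$. Such a measure is seen by random planes of codimension $k$, as in the projection theorem of \citet{marstrand1954}. About $B^{k/s}$ random $d$-dimensional slices of the latent space then reproduce the data distribution, and we lay these slices side by side in $\R^d$.

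One consequence is that, as the resolution increases, the number of distinguishable distributions that can be fitted grows at the $d$-dimensional rate, whatever $k$ is.

\begin{corollary}\label{cor:entropy}
Fix $d,k,s,A,R,\e$. For all $B\ge1$ and $\sigma\in(0,1)$ there is a list of at most
\[
\exp\big(C\,B^{(d+k)/s}\,\sigma^{-d/s}\log(2B/\sigma)\big)
\]
densities with the following property. Whenever $q,F,\delta$ are as in Theorem~\ref{thm:slice} and $\rho_{R+1}(F)\le B$, some member of the list is within $\delta+7\e$ of $q*\varphi_\sigma$ in total variation.
\end{corollary}

\section{Mixtures of Gaussians and Optimality}

Let $\mathcal Q(n,\sigma)$ be the family of densities $\mu*\varphi_\sigma$, where $\mu$ is a probability measure on $[0,1]^d$ whose support is covered by $n$ cubes of side $\sigma$. It contains every mixture of $n$ Gaussians with centres in the cube and covariance $\sigma^2I$. If $1/\sigma$ is an integer and $n=\sigma^{-d}$, it contains the smoothing of every distribution on the cube. Define
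\[
B_k(n,\sigma)=\sup_{q\in\mathcal Q(n,\sigma)}\ \inf\big\{\rho_{R+1}(F):\ F\text{ is a flow on }\R^{d+k},\ \loss(q,F)\le\e\big\}.
\]

\begin{theorem}\label{thm:mix}
Fix $d\ge1$, $k\ge0$, $s\ge2$, $\e\in(0,0.01]$, and $R$ with $\gamma_N([-R,R]^N)\ge0.99$. There are $c,C,\sigma_0>0$ such that for all $\sigma\le\sigma_0$ and $1\le n\le\sigma^{-d}$,
\[
c\,n^{\frac{s-1}{d+k}}\,\log^{-\frac s{d+k}}(2n)\ \le\ B_k(n,\sigma)\ \le\ C\,n^{\frac{s-1}{d+k}}\,\log^C(1/\sigma).
\]
\end{theorem}

So $B_k=B_0^{d/(d+k)}$ up to logarithms, with flows on both sides, and every further noise coordinate lowers the exponent. Taking $n=\sigma^{-d}$ shows that for $s\ge2$ the power $d/(d+k)$ in Theorem~\ref{thm:fold} cannot be reduced.

The lower bound does not follow from counting smooth maps on $\R^N$. That count gives only $n^{s/N-1/d}$, which is weaker for every $k\ge1$ and says nothing once $k\ge(s-1)d$. The difference comes from the augmentation gap.

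\section{Related Work}

Augmented flows were introduced by \citet{huang2020} and \citet{chen2020}. The latter show that an augmented model is at least as good as the flow it extends. \citet{dupont2019} and \citet{zhang2020} use zero padding to avoid topological obstructions, and \citet{cornish2020} use latent indices for the same purpose. \citet{koehler2021} observe in experiments that Gaussian padding improves conditioning. \citet{lee2021} prove that Gaussian-padded affine couplings approximate smooth, strongly log-concave densities in Wasserstein distance with a bounded condition number. Theirs is the closest earlier theorem. It controls both directions of the map and uses affine layers, which we do not. It does not compare with the best unpadded map, and it does not cover multimodal data or the likelihood.

For general generators, isoperimetric lower bounds on the gradient are given by \citet{salmona2022} and \citet{tam2026}. \citet{bailey2018} and \citet{wang2025} use space-filling curves to study the cost, in network size, of having too \emph{few} latent variables. H\"older balls of generators are a standard model class in statistical theory \citep{schreuder2021,stephanovitch2024}, with rates governed by the latent dimension. None of these works requires the model to return the extra variables as independent noise.

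Several of our tools are classical. Folding a long thin box into a cube is standard in symplectic embedding problems \citep{schlenk2005}. The second moment estimate for random slices follows the energy method of \citet{kaufman1968} for Marstrand's theorem; see \citet{mattila1995}. Replacing a mixture by a few randomly chosen components is the soft covering idea of \citet{wyner1975}.

\section{Conclusion}

At any fixed cost in likelihood, $k$ Gaussian coordinates take the $(1+k/d)$-th root of the roughness of a bounded sampling map on a fixed box. No augmented flow does essentially better than the same root of the roughness of the best decoder with $d$ latent variables. For Gaussian mixtures the two bounds meet in the worst case. This confirms the intuition behind augmented flows. It also shows a limit to that intuition, since the smoother map consists of essentially as many smooth pieces as the best such decoder.

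\appendix

\section{Limitations and future direction}

\paragraph{The inverse map.} The flow of Theorem~\ref{thm:fold} contracts a set of small prior mass very strongly, so its inverse is not smooth in any uniform sense. We do not know the corresponding law for the encoding direction.

\paragraph{Accuracy.} The constant in Theorem~\ref{thm:fold} is polynomial in $1/\e$, so a gain persists when $\e$ is a small negative power of $B$. We have not determined the optimal dependence on $\e$.

\paragraph{Invertibility in the converse.} Theorem~\ref{thm:slice} produces a decoder and not a flow. For special distributions, augmentation might gain more than the root over the best \emph{flow}. By that theorem, this can happen only when invertibility itself is costly in dimension $d$.

\section{Proofs}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item (Landau--Kolmogorov interpolation.) Let $A,B\ge1$. If $|f|\le A$ on a cube of side at least $1$, and the partial derivatives of order $s$ are at most $B$ there, then $|\partial^\alpha f|\le C_sAB^{|\alpha|/s}$ for $|\alpha|\le s$. The constant does not depend on the dimension, because $\partial^\alpha$ involves at most $s$ variables.
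\item \citep{brudnyi1973} For nonzero polynomials $P$ of bounded degree on the unit cube of a fixed dimension, the volume of $\{|P|\le\eta\sup|P|\}$ tends to $0$ with $\eta$, uniformly in $P$.
\item \citep{kt1959} For $0<\eta\le M$, the maps $[0,1]^d\to\R^d$ whose derivatives of orders $0,\dots,s$ are at most $M$ can be covered by $\exp(C_{d,s}(M/\eta)^{d/s})$ balls of radius $\eta$ in the supremum norm.
\end{enumerate}

\subsection{Folding}

We begin with the ribbon. Its bounds do not depend on its length $b$.

\begin{lemma}\label{lem:fold}
Let $b\ge2$ and $0<\theta<1/16$. There is a smooth diffeomorphism $(X,v)\mapsto(\xi,v')$ of $\R^2$ that maps each strip $[l,l+1]\times\R$, $l\in\mathbb Z$, onto itself and has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $v\notin[0,1]$, then $\xi=X$, and $v'$ is an increasing function of $v$ alone that lies on the same side of $[0,1]$.
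\item Let $X$ be uniform on $[0,L]$ for an integer $L$. Let $v$ be independent of $X$, with a smooth positive density equal to a constant $c$ on $[0,1]$. Then $\xi$ is uniform on $[0,L]$, and $v'$ is independent of $\xi$, with a smooth positive density equal to $(1-8\theta)c$ on $[0,1]$.
\item On the set $\{0<v'<1\}$ we have $0<v<1$. On this set, as functions of $X$ and $Y=bv$, both $v'$ and $b\xi$ have derivatives of orders $1,\dots,s$ bounded by $\theta^{-C_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle:\R\to[2\theta,1-2\theta]$ be a smoothed triangle wave. That is, it is smooth, even, $2$-periodic and nondecreasing on $[0,1]$, and $\langle X\rangle=X$ on $[3\theta,1-3\theta]$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,b-1]$ and supported in $[-\theta,b-1+\theta]$. Both can be chosen with derivatives of orders up to $s$ bounded by $\theta^{-C_s}$. Define $h$ by $h(w)=w$ for $w\le-\theta$ and
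\[
h'=1-\frac{b-1}{\int\zeta}\,\zeta>0 .
\]
Then $h^{-1}(w)=w$ for $w\le-\theta$, and $h^{-1}(w)=w+b-1$ for $w\ge\theta$.

The encoding transform sends $Y=bv$ to
\[
u=\langle X\rangle+h(Y-\langle X\rangle),\qquad v'=\frac{u-4\theta}{1-8\theta}.
\]
Its inverse is $Y=f(X,u):=\langle X\rangle+h^{-1}(u-\langle X\rangle)$. The decoding transform is
\[
\xi=\int_0^X\partial_uf(X',u)\,dX'\Big/\int_0^1\partial_uf(X',u)\,dX'.
\]
The integrand is positive, even and $2$-periodic. Hence $X\mapsto\xi$ is an increasing diffeomorphism that fixes the integers.

We have $f=u$ for $u\le\theta$ and $f=u+b-1$ for $u\ge1-\theta$. This gives (a), and it shows that $0<u<1$ exactly when $0<v<1$.

In the setting of (b), the conditional density of $X$ given $u$ is proportional to $\partial_uf(X,u)$. For $u\in[0,1]$ this holds because the density of $v$ is constant there. For other $u$ it holds because $f$ does not depend on $X$. So $\xi$ is uniform given $u$. The density of $u$ is smooth and positive, and on $[0,1]$ it equals $(c/b)\int_0^1\partial_uf\,dX$.

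Now let $4\theta\le u\le1-4\theta$ and $0\le X\le1$. Then $f(X,u)=X+h^{-1}(u-X)$. Indeed, both sides equal $u+b-1$ when $X\le3\theta$, and both equal $u$ when $X\ge1-3\theta$. It follows that $\partial_uf=1-\partial_Xf$, and so
\[
\int_0^X\partial_uf\,dX'=X-f(X,u)+u+b-1 .
\]
At $X=1$ the right side equals $b$, which completes (b). It also gives
\[
b\xi=X-Y+u+b-1 .
\]
Together with the formula for $u$, this proves (c) for $X\in[0,1]$. The other strips follow by reflection and periodicity.
\end{proof}

Next we treat the case in which each noise coordinate serves its own group of data coordinates.

\begin{proposition}\label{prop:groups}
Let $d=km$ for an integer $m$, let $A,R\ge1$, and let $a,\e\in(0,1]$. Let $F_0$ be a flow on $\R^d$ with $|F_0|_\infty\le A$ on $[-R-a,R+a]^d$, and let $B=\rho_{R+a}(F_0)$. Put $\Lambda=2Ad\,e^{R^2}/(a\e)$. There is an augmented flow $F$ with $k$ noise coordinates such that
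\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $p_F(x,e)/(p_{F_0}(x)\gamma_k(e))$ is bounded away from $0$, and $\LA(F;x)\ge\log p_{F_0}(x)-\e$ for all $x$;
\item $|F|_\infty\le\Lambda^{C}$ on $[-R,R]^N$ and $\rho_R(F)\le\Lambda^{C}B^{m/(m+1)}$, where $C=C(s,m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\lesssim$ for an inequality up to a factor $\Lambda^{C(s,m)}$. For a small constant $c_m>0$, set
\[
\theta=\frac{c_m\,a\,\e\,\gamma_1(R+1)}k,\qquad\theta'=(8m+3)\theta,\qquad
b=\Big\lceil B^{\frac1{s(m+1)}}\big/\theta\Big\rceil .
\]
Then $1/\theta\lesssim1$ and $1/b\le\theta\le\Phi(R+a)-\Phi(R)\le\Phi(-R)$.

\emph{Step 1: folding one group.} Consider latent variables $(y_1,\dots,y_m,z)\sim\gamma_{m+1}$. Let $v_0$ be the image of $z$ under an increasing smooth diffeomorphism of $\R$ that equals $(\Phi(z)-\theta)/(1-2\theta)$ when $\theta\le\Phi(z)\le1-\theta$. For $i=1,\dots,m$, apply Lemma~\ref{lem:fold} to define
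\[
\big(b^i\Phi(y_i),\,v_{i-1}\big)\ \longmapsto\ \big(b^i\Phi(y_i'),\,v_i\big).
\]
Let $U$ be the distribution function of $v_m$, evaluated at $v_m$. By Lemma~\ref{lem:fold}(b), the map $(y,z)\mapsto(y',U)$ is a smooth diffeomorphism onto $\R^m\times(0,1)$. Under it, $y'$ is standard Gaussian, and $U$ is uniform and independent of $y'$.

The event $0<v_m<1$ corresponds to an interval of values of $U$ of length $(1-2\theta)(1-8\theta)^m>1-\theta'$. This interval therefore contains $J=[\theta',1-\theta']$. On it, $U$ is an affine function of $v_m$ with slope at most $1$.

By Lemma~\ref{lem:fold}(a), we have $(y',U)=(y,\Phi(z))$ whenever $\Phi(z)\notin[\theta,1-\theta]$. Since strips are preserved, $|\Phi(y_i')-\Phi(y_i)|\le b^{-i}\le\theta$. Consequently
\begin{equation}\label{eq:range}
(y,z)\in[-R,R]^{m+1}\quad\Longrightarrow\quad|y'|_\infty\le R+a\ \text{ and }\ \theta\le U\le1-\theta .
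\end{equation}

Consider a point of this box with $U\in J$. By Lemma~\ref{lem:fold}(c), all of $v_0,\dots,v_m$ lie in $(0,1)$. We claim that $|\partial^\alpha v_i|\lesssim b^{i|\alpha|}$ for $1\le|\alpha|\le s$. This is clear for $i=0$. If it holds for $i-1$, then $X=b^i\Phi(y_i)$ and $Y=bv_{i-1}$ have derivatives $\lesssim b^{i|\alpha|}$. By Lemma~\ref{lem:fold}(c) and the chain rule, so do $v_i$ and $b^{i+1}\Phi(y_i')$. This proves the claim. Since $i|\alpha|-i-1\le m|\alpha|-m-1$, and the derivatives of $\Phi^{-1}$ are $\lesssim1$ in the range \eqref{eq:range}, we obtain
\begin{equation}\label{eq:slow}
|\partial^\alpha U|\lesssim b^{m|\alpha|},\qquad|\partial^\alpha y'|_\infty\lesssim b^{-(m+1)}\,b^{m|\alpha|}.
\end{equation}

Now apply this construction to each of the $k$ groups separately. We get $y'\sim\gamma_d$ and independent uniform variables $U_1,\dots,U_k$. By (F1), $|\partial^\alpha F_0|_\infty\lesssim b^{(m+1)|\alpha|}$ on $[-R-a,R+a]^d$. The chain rule, which has at most $C_sd^s$ terms, and \eqref{eq:slow} give
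\begin{equation}\label{eq:comp}
|\partial^\alpha(F_0(y'))|_\infty\lesssim b^{m|\alpha|}\qquad(|\alpha|\le s)
\end{equation}
at the points of $[-R,R]^N$ where every $U_j$ lies in $J$.

\emph{Step 2: contracting the rest.} Choose smooth functions $\chi,\psi:[0,1]\to[0,1]$, symmetric about $1/2$ and with derivatives $\lesssim1$, such that
\begin{align*}
\chi&=0\text{ on }[\theta,\theta'],&\chi&=1\text{ on }[0,\theta/2]\cup[2\theta',1/2],\\
\psi&=0\text{ on }[\theta/2,2\theta'],&\psi&=1\text{ on }[0,\theta/4]\cup[3\theta',1/2].
\end{align*}
Thus $\psi=0$ wherever $\chi\ne1$, and $\int\psi\ge1-6\theta'\ge1/2$. Let $\omega:[0,\infty)\to[0,1]$ be smooth, nonincreasing, compactly supported and equal to $1$ on $[0,A\sqrt d]$. For $0\le\lambda<1$, the radial map $S_\lambda(x)=(1-\lambda\omega(|x|))x$ is a diffeomorphism of $\R^d$. For $\tau\in(0,1)$ put
\[
\kappa_\tau(U)=\frac{\int_0^U(\psi+\tau)}{\int_0^1(\psi+\tau)},\qquad
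\lambda=(1-\tau)\Big(1-\prod_{j=1}^k\chi(U_j)\Big),
\]
and define
\[
F^\tau=\Big(S_\lambda(F_0(y')),\ \Phi^{-1}(\kappa_\tau(U_1)),\dots,\Phi^{-1}(\kappa_\tau(U_k))\Big).
\]
This is a flow on $\R^N$, because the noise outputs determine $U_1,\dots,U_k$, and the data output then determines $y'$.

As $\tau\to0$, by \eqref{eq:range}, $F^\tau$ converges in $C^s([-R,R]^N)$ to
\[
\Big(\prod_j\chi(U_j)\cdot F_0(y'),\ \Phi^{-1}(\kappa_0(U_1)),\dots,\Phi^{-1}(\kappa_0(U_k))\Big),
\]
where $\theta/4\le\kappa_0(U_j)\le1-\theta/4$. If $U_j\notin J$ at a point of the box, then $\chi$ and $\psi$ vanish to infinite order at $U_j$. All derivatives of the data output and of the $j$-th noise output then vanish at that point. In the remaining cases \eqref{eq:slow} and \eqref{eq:comp} apply. The limit therefore has size $\lesssim1$ and roughness $\lesssim b^{ms}\lesssim B^{m/(m+1)}$. So (b) holds for all small $\tau$.

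\emph{Step 3: the likelihood.} Write $p_{F^\tau}(x,e)=p(e)\,p(x\mid e)$. Since $\kappa_\tau'\le1/\int\psi$, for small $c_m$ we have
\[
p(e)\ge(1-6\theta')^k\gamma_k(e)\ge\exp(-\e/2)\,\gamma_k(e).
\]
The conditional $p(\cdot\mid e)$ is the pushforward of $p_{F_0}$ by $S_\lambda$. It equals $p_{F_0}$ unless $\psi(U_j)=0$ for some $j$, where $U_j=\kappa_\tau^{-1}(\Phi(e_j))$. The image of $\{\psi=0\}$ under $\kappa_\tau$ has length at most $2\tau$. So the exceptional values of $e$ have $\gamma_k$-probability at most $2k\tau$.

The maps $S_\lambda$ are the identity outside a fixed ball, their Jacobians are bounded above uniformly in $\lambda$, and $p_{F_0}$ is continuous and positive. Hence $p(x\mid e)\ge c_0\,p_{F_0}(x)$ for some $c_0\in(0,1)$ that does not depend on $x$, $e$ or $\tau$. Therefore
\[
\LA(F^\tau;x)\ge\log p_{F_0}(x)-\e/2-2k\tau\log(1/c_0),
\]
and (a) holds for all small $\tau$.
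\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
If $k=d$, apply Proposition~\ref{prop:groups} with $m=1$ and $a=1$.

In general we add one noise coordinate at a time. For $j=1,\dots,k$, regard $F_{j-1}$ as a flow on $\R^{d+j-1}$. Apply the proposition to it with one group, radius $R+1-j/k$, margin $a=1/k$ and tolerance $\e/k$, and call the result $F_j$. Part (b) supplies the bound on the outputs that the next step needs. The exponents multiply to
\[
\prod_{j=1}^k\frac{d+j-1}{d+j}=\frac d{d+k},
\]
and the prefactors remain polynomial in $2Ad\,e^{R^2}/\e$. Finally, $\log\big(p_{F_k}(x,e)/(p_{F_0}(x)\gamma_k(e))\big)$ is the sum over $j$ of
\[
\log\frac{p_{F_j}(x,e_1,\dots,e_j)}{p_{F_{j-1}}(x,e_1,\dots,e_{j-1})\,\gamma_1(e_j)}.
\]
By part (a), each term is bounded below and has mean at least $-\e/k$ over $e_j$. So $F=F_k$ has the required properties.
\end{proof}

\subsection{Slicing}

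In this subsection we work under the assumptions of Theorem~\ref{thm:slice}. We write $F=(G,E)$, $Z=4B^{1/s}$ and $q_\sigma=q*\varphi_\sigma$. Constants depend only on $d,k,s,A,R,\e$. The first lemma discards a small part of the prior and shows that the remaining posterior is spread out.

\begin{lemma}\label{lem:spread}
There are a function $w:\R^N\to[0,1]$ that vanishes outside $[-R,R]^N$, and a $C^s$ map $\widetilde G$ that equals $G$ on $\{w>0\}$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\int w\,d\gamma_N\ge1-\delta-3\e$, and $|\partial^\alpha\widetilde G|\le CZ^{|\alpha|}$ on $\R^N$ for $0\le|\alpha|\le s$.
\item For each $x\in\R^d$, the measure $\mu_x(dz)=w(z)\varphi_\sigma(x-G(z))\gamma_N(dz)$ has mass at most $q_\sigma(x)$. Moreover, for $w(z)>0$ and $r>0$,
\[
\mu_x\{z':|z'-z|\le r\}\le C\,q_\sigma(x)\,(Zr)^k .
\]
\end{enumerate}
\end{lemma}

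\begin{proof}
Let $\nu=F_\#\gamma_N$, and let $\nu'$ be the minimum of the measures $\nu$ and $q\otimes\gamma_k$. Choose $A'\ge A$ with $\gamma_k([-A',A']^k)\ge1-\e$. Start from $w=(d\nu'/d\nu)\circ F$, and set it to zero where $|z|_\infty>R$ or $|F(z)|_\infty>A'$. Then $\int w\,d\gamma_N\ge1-\delta-2\e$ and
\begin{equation}\label{eq:dom}
F_\#(w\gamma_N)\le q\otimes\gamma_k .
\end{equation}

Consider the grid cubes $Q$ of side $1/Z$ that meet $[-R,R]^N$. The concentric cube $Q^+$ of side $3/Z$ lies in $[-R-1,R+1]^N$. After rescaling $Q^+$ to the unit cube, $F$ is a Taylor polynomial of degree less than $s$ plus a remainder of $C^s$ norm at most $C$. Call $Q$ \emph{tame} if $|F|_\infty\le L$ on $Q^+$.

If $Q$ is not tame, some component of the polynomial has supremum at least $L-C$ in absolute value. That component is at most $A'+C$ in absolute value on $\{w>0\}$. By (F2), the fraction of $Q$ occupied by $\{w>0\}$ tends to $0$ as $L\to\infty$, uniformly in $Q$ and $F$. Fix a constant $L$ for which these cubes carry $w\gamma_N$-mass at most $\e$, and set $w=0$ on them. This preserves \eqref{eq:dom}.

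If $Q$ is tame, the polynomial has bounded coefficients, so $|\partial^\alpha F|\le CZ^{|\alpha|}$ on $Q^+$. Multiply $G$ by a smooth cutoff at scale $1/Z$ that equals $1$ on the tame cubes and is supported in the union of their enlargements. This defines $\widetilde G$ and proves (a).

By \eqref{eq:dom}, $E_\#\mu_x\le q_\sigma(x)\gamma_k$. This bounds the mass of $\mu_x$, and it proves (b) for $r\ge1/Z$. If $r<1/Z$ and $w(z)>0$, the ball of radius $r$ about $z$ lies in $Q^+$ for a tame $Q$. Then $E$ maps it into a ball of radius $CZr$, whose $\gamma_k$-measure is at most $C(Zr)^k$.
\end{proof}

\begin{proposition}\label{prop:slices}
For every integer $K\ge CZ^k\log(2B/\sigma)$ there are affine isometries $\iota_1,\dots,\iota_K:\R^d\to\R^N$ such that
\[
\TV\Big(\frac1K\sum_{i=1}^K\big((\widetilde G\circ\iota_i)_\#\gamma_d\big)*\varphi_\sigma,\ q_\sigma\Big)\le\delta+5\e .
\]
\end{proposition}

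\begin{proof}
Put $\overline M(x)=\mu_x(\R^N)$. By Lemma~\ref{lem:spread}, $\overline M\le q_\sigma$ and $\int(q_\sigma-\overline M)\le\delta+3\e$. If $k=0$, take every $\iota_i$ to be the identity. Both densities in the statement then dominate $\overline M$, and we are done.

Let $k\ge1$. Draw a uniformly random orthogonal matrix $(O_1\ O_2)$, where $O_1$ has $d$ columns, and an independent $a\sim\gamma_k$. Put $\iota(y)=O_1y+O_2a$, and let $P$ be the density $((\widetilde G\circ\iota)_\#\gamma_d)*\varphi_\sigma$.

Partition $\R^k$ into cubes of side $r_0=c\e\sigma/Z$, and let $I$ be the cube containing $a$. Moving $a$ within $I$ moves $\widetilde G\circ\iota$ by at most $CZr_0$, and so changes $P$ by at most $CZr_0/\sigma$ in $L^1$. For small $c$ it follows that $P$ is within $\e$ in $L^1$ of its average over $I$, which is
\[
P'(x)=\frac1{\gamma_k(I)}\int_{\{O_2^\top z\in I\}}\varphi_\sigma(x-\widetilde G(z))\,\gamma_N(dz)
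\ \ge\ \frac{\mu_x\{O_2^\top z\in I\}}{\gamma_k(I)}=:M(x).
\]
Averaging over $a$ gives $\E M(x)=\overline M(x)$.

We bound the second moment of $M(x)$. Every cube $I$ that meets the projection of $[-R,R]^N$ has $\gamma_k(I)\ge r_0^k/C$. Hence
\[
\E_aM(x)^2=\sum_I\frac{\mu_x\{O_2^\top z\in I\}^2}{\gamma_k(I)}
\le\frac C{r_0^k}\iint\mathbf 1\big\{|O_2^\top(z-z')|\le\sqrt k\,r_0\big\}\,\mu_x(dz)\,\mu_x(dz').
\]
For a unit vector $v$, the variable $|O_2^\top v|^2$ has the $\mathrm{Beta}(k/2,d/2)$ law, so $\Pr(|O_2^\top v|\le t)\le Ct^k$. Therefore
\[
\E M(x)^2\le C\iint\frac{\mu_x(dz)\,\mu_x(dz')}{\max(r_0,|z-z'|)^k}
\le C\,q_\sigma(x)^2\,Z^k\log(2B/\sigma).
\]
For the last step, split the inner integral at the radii $2^jr_0$. There are at most $C\log(2B/\sigma)$ nonempty pieces, and by Lemma~\ref{lem:spread}(b) each contributes at most $Cq_\sigma(x)Z^k$.

Take $K$ independent copies. By the Cauchy--Schwarz inequality at each $x$,
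\[
\E\int\Big|\frac1K\sum_iM_i-\overline M\Big|\,dx\le\Big(\frac{CZ^k\log(2B/\sigma)}K\Big)^{1/2}\int q_\sigma\,dx\le\e .
\]
Fix an outcome for which the integral on the left is at most $\e$. The distance in the statement equals $\int(q_\sigma-K^{-1}\sum_iP_i)_+$, and this is at most
\[
\int(q_\sigma-\overline M)+\int\Big|\overline M-\frac1K\sum_iM_i\Big|+\frac1K\sum_i\int|P_i'-P_i|\le\delta+5\e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
Take $K=\ell^d$ in Proposition~\ref{prop:slices}, with the least admissible integer $\ell$. Index the slices by $i\in\{0,\dots,\ell-1\}^d$. Let $\zeta$ be a smooth function, compactly supported in $(0,1)^d$, that equals $1$ on a set of volume at least $1-\e$. Define $\hat g$ on $[0,1]^d$ by
\[
\hat g\Big(\frac{i+u}\ell\Big)=\zeta(u)\,\widetilde G\big(\iota_i(\Phi^{-1}(u))\big),\qquad u\in(0,1)^d,
\]
and by zero on the faces of the subcubes. Put $g=\hat g\circ\Phi$.

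If $y\sim\gamma_d$ and $\Phi(y)=(i+u)/\ell$, then $i$ and $u$ are independent and uniform. So $g_\#\gamma_d$ is within $\e$ in total variation of the mixture of the slices, and the total error after smoothing is at most $\delta+6\e$. By Lemma~\ref{lem:spread}(a), the derivatives of $\hat g$ and $g$ of order $j\le s$ are at most $C(\ell Z)^j$. Finally,
\[
(\ell Z)^s\le C\big(Z^{d+k}\log(2B/\sigma)\big)^{s/d}\le C\,B^{\frac{d+k}d}\log^{s/d}(2B/\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Apply (F3) to the maps $\hat g$ above, with $M=CB^{N/d}\log^{s/d}(2B/\sigma)$ and $\eta=c\e\sigma$. Changing $\hat g$ by at most $\eta$ changes $(g_\#\gamma_d)*\varphi_\sigma$ by at most $\e$ in total variation.
\end{proof}

\subsection{Mixtures}

It remains to construct a good flow without noise. We match a tree of boxes in the data space with a tree of boxes in the latent space. The latent boxes have prescribed volumes and controlled aspect ratios.

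Identify a box with $[0,1]^d$, and call $[\theta,1-\theta]^d$ its \emph{core}. For $a\in[3\theta,1-3\theta]$, its \emph{$(i,a)$-split} is the ordered pair of boxes left when the slab $|x_i-a|<\theta$ is removed from the core.

\begin{lemma}\label{lem:split}
For $0<\theta<1/16$ and all $i,i',a$, there is a smooth diffeomorphism of $[0,1]^d$ that is the identity near the boundary and maps the two boxes of the $(i',a)$-split affinely onto those of the $(i,1/2)$-split. Its derivatives of orders up to $s$ are at most $\theta^{-C}$, where $C=C(d,s)$.
\end{lemma}

\begin{proof}
Let $\phi$ be an increasing diffeomorphism of $[0,1]$ that is the identity near the endpoints and maps $[\theta,a-\theta]$ and $[a+\theta,1-\theta]$ affinely onto $[\theta,\frac12-\theta]$ and $[\frac12+\theta,1-\theta]$. Replace $x_{i'}$ by $(1-\zeta)x_{i'}+\zeta\phi(x_{i'})$. Here $\zeta$ is a cutoff in the other coordinates that equals $1$ on the core and $0$ near the boundary. This produces the $(i',1/2)$-split.

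If $i\ne i'$, we then give the core a quarter turn. Identify the open cube with $\R^d$ by applying $t\mapsto\tan(\pi(t-\frac12))$ to each coordinate. This identification commutes with quarter turns about the centre, and it sends the core into a ball of radius $C/\theta$. Rotate the $(i',i)$-plane by an angle that depends only on the norm, equal to $\pi/2$ on that ball and to $0$ outside its double. All of these functions can be chosen with derivatives polynomial in $1/\theta$.
\end{proof}

\begin{proposition}\label{prop:tree}
Fix $d,s,R$. For all small $\sigma$, all $n\le\sigma^{-d}$ and all $q\in\mathcal Q(n,\sigma)$, there is a flow $F_0$ on $\R^d$ with $|F_0|_\infty\le4$ on $[-R,R]^d$ such that
\[
\rho_R(F_0)\le n^{\frac{s-1}d}\log^C(1/\sigma),\qquad\KL(q\,\|\,p_{F_0})\le\frac C{\log(1/\sigma)} .
\]
\end{proposition}

\begin{proof}
Write $q=\mu*\varphi_\sigma$. Let $\theta=\log^{-3}(1/\sigma)$ and $r_j=2^{-j/d}$. Let $D$ be the least integer with $r_D\le\theta\sigma$, so that $D=O(\log(1/\sigma))$.

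\emph{The data tree.} The root is $Q_0=t+[-2,3]^d$, for some $t\in[0,1]^d$. The children of a box are its $(i,1/2)$-split, where $i$ cycles through the coordinates with the depth. Boxes of depth $j\le D$ have all sides comparable to $r_j$. The part of $Q_0$ outside the boxes of depth $D$ has volume $O(D\theta)$. By averaging over $t$, we may choose $t$ so that this part also has $q$-mass $O(D\theta)$.

All but $O(\theta)$ of the mass of $q$ lies within distance $\sigma/\theta$ of the support of $\mu$. At most $n_j:=\theta^{-C}\min(2^j,n)$ boxes of depth $j$ meet this neighbourhood. Starting from the root, we \emph{expand} a box $Q$ of depth $j<D$ if $q(Q)\ge\theta/n_j$, and otherwise we stop at it. The boxes of depth $D$ that we reach are the \emph{leaves}. The stopped boxes that meet the neighbourhood carry mass at most $\theta$ at each depth. So the leaves carry $q$-mass $1-O(D\theta)$.

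\emph{The flow.} Let $\Gamma$ be a smooth coordinatewise diffeomorphism of $\R^d$ that maps the centred cube of Gaussian mass $1-\theta$ onto $Q_0$, as an affine function of $\Phi$. Choose its tails so that $p_\Gamma(x)\ge\theta^Ce^{-|x|_1}$. The density $p_\Gamma$ is constant on $Q_0$, and for small $\sigma$ the centred cube contains $[-R,R]^d$. We take $F_0=T\circ\Gamma$, where $T$ is the identity outside $Q_0$ and is defined recursively inside.

Initially $T$ is the identity. Suppose that $T$ maps a box $P$ affinely onto a box $Q$ that is to be expanded, with children $Q_1,Q_2$. Use this affine map to identify both boxes with $[0,1]^d$. Let $i'$ be the direction of a longest side of $P$, and let $(P_1,P_2)$ be the $(i',a)$-split of $P$ with
\[
a=3\theta+(1-6\theta)\frac{q(Q_1)}{q(Q_1)+q(Q_2)} .
\]
Replace $T$ on $P$ by the map of Lemma~\ref{lem:split}, which sends $P_1$ and $P_2$ affinely onto $Q_1$ and $Q_2$. After finitely many steps we have a smooth diffeomorphism.

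A longest side is always the one that is cut, and each child keeps at least a fraction $\theta$ of it. So the ratio of the longest to the shortest side of $P$ never exceeds $1/\theta$. Also $|P_l|/|P|\ge(1-C\theta)\,q(Q_l)/q(Q)$ for $l=1,2$. Hence every matched pair of boxes satisfies
\begin{equation}\label{eq:mass}
p_{F_0}(Q)=p_\Gamma(P)\ge(1-CD\theta)\,q(Q).
\end{equation}

\emph{Roughness.} If $Q$ is expanded at depth $j$, then \eqref{eq:mass} and the bound on the aspect ratio show that every side of $P$ is at least $\theta^Cn_j^{-1/d}$. The map inserted on $P$ therefore has derivatives of orders $1,\dots,s$ at most
\[
\theta^{-C}\,r_j\,\min(2^j,n)^{s/d}\le\theta^{-C}n^{\frac{s-1}d}.
\]
Each point of $Q_0$ is governed by the last map inserted on a box that contains it. Since $\Gamma$ has bounded derivatives on $[-R,R]^d$, the bound on $\rho_R(F_0)$ follows.

\emph{Likelihood.} On a leaf $Q$ the density $p_{F_0}$ is constant. By \eqref{eq:mass} it is at least $(1-CD\theta)\bar q_Q$, where $\bar q_Q$ is the mean of $q$ over $Q$. So the leaves contribute to the divergence at most
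\[
O(D\theta)+\sum_{Q}\int_Qq\log(q/\bar q_Q).
\]
For a fixed set of leaves the sum is a convex function of $q$. It therefore suffices to bound it for a single Gaussian $\varphi_\sigma(\cdot-x_0)$. Leaves have diameter $O(\theta\sigma)$, so the logarithm at $x$ is then at most $C\theta(1+|x-x_0|/\sigma)$. The sum is thus $O(\theta)$.

Everywhere we have $q\le\sigma^{-d}$. The bound on the derivatives of $T$ gives $p_{F_0}\ge\sigma^C$ on $Q_0$. So the rest of $Q_0$ contributes $O(D\theta\log(1/\sigma))$. The complement of $Q_0$ is at distance at least $1$ from the support of $\mu$, and there $p_{F_0}=p_\Gamma$. It contributes $O(\sigma)$. The total is $O(1/\log(1/\sigma))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For the upper bound, apply Proposition~\ref{prop:tree} with radius $R+2$, and take $\sigma_0$ so small that the divergence is at most $\e/2$. This settles $k=0$. For $k\ge1$, apply Theorem~\ref{thm:fold} to $F_0$ with $A=4$, radius $R+1$ and tolerance $\e/2$.

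For the lower bound we may assume that $n$ is large, since roughness is at least $1$. Let $\sigma'=n^{-1/d}\ge\sigma$. Take the grid of spacing $C_1\sigma'$ in $[0,1]^d$. Choose $C_1\ge2$ so that Gaussian noise of covariance at most $2\sigma'^2I$ changes the nearest grid point with probability at most $0.01$. The grid has between $cn$ and $n$ points.

Pair up the points, discarding one if necessary, and consider the uniform measures on sets that contain one point from each pair. By the Gilbert--Varshamov bound, there are at least $\exp(cn)$ such measures $\mu$ at pairwise total variation distance at least $1/4$. Each $q=\mu*\varphi_\sigma$ belongs to $\mathcal Q(n,\sigma)$. Rounding to the grid shows that the densities $q*\varphi_{\sigma'}$ are at pairwise distance at least $0.23$.

Let $B=2B_k(n,\sigma)$. Each of these densities $q$ has a flow on $\R^{d+k}$ with loss at most $0.01$ and $\rho_{R+1}\le B$. By Pinsker's inequality, its $\delta$ is at most $\sqrt{0.005}+0.01<0.081$. Apply Corollary~\ref{cor:entropy} with smoothing $\sigma'$, tolerance $0.001$ and $A=2$, which is admissible for small $\sigma_0$. Each $q*\varphi_{\sigma'}$ is within $0.088$ of a member of the list. Since $2\cdot0.088<0.23$, these members are distinct. Hence
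\[
cn\le C\,B^{(d+k)/s}\,n^{1/s}\log(2Bn).
\]
If $B\ge n^s$ there is nothing to prove. Otherwise $\log(2Bn)\le C\log(2n)$, and rearranging gives the lower bound.
\end{proof}

\end{document}
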